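# A Rate-Optimal Scale Test for Variance Heterogeneity When Group Probabilities Are Miscalibrated

Claude

*Autonomous unpublished manuscript*

**Summary.** When group membership is uncertain, differences in mean can imitate differences in variance. We determine how well the two can be separated for $k$ groups when the reported group probabilities may be wrong by $\eta$ and the error distribution is unknown. We construct a scale test with finite-sample type 1 error control under arbitrary correlation within families. For normal errors it attains the minimax detection boundary $n^{-1/2}+\eta^{k/(k+2)}n^{-1/(k+2)}$, provided that $\eta$ is small and, for $k\ge4$, the means are separated. For three genotypes, a fixed miscalibration therefore slows the best possible rate from $n^{-1/2}$ to $n^{-1/5}$. For every fixed non-normal error distribution with a finite mean, the same test recovers $n^{-1/2}$ when mean effects are small. We also find the sharp boundary over all error distributions of bounded kurtosis. It does not vanish as $n$ grows, because for certain self-similar errors a true variance effect and a misclassified mean effect generate identical data.

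**Key words:** Association studies; Detection boundary; Heteroscedasticity; Misclassification; Scale test.

## 1. Introduction

A test for scale (variance) heterogeneity should respond to unequal variances and ignore unequal means. With known groups, Levene's test achieves this by centring each group before comparing dispersions (Levene, 1960; Brown and Forsythe, 1974). The separation matters in statistical genetics, where a variance difference between genotypes is read as evidence of an interaction with an unmeasured factor (Paré et al., 2010).

Genotypes are often imputed, and samples often contain relatives. Soave and Sun (2016) addressed both complications with a generalized scale ($gS$) test, which uses group probabilities in place of group indicators. However, an individual of uncertain genotype cannot be centred at the correct mean, so part of any mean effect remains in the residual. The same happens when a marker is an imperfect proxy for a causal variant. The resulting phantom variance effects are well documented (Cao et al., 2014; Ek et al., 2018).

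If the probabilities are exactly correct, the group distributions can be unmixed by linear regression and their variances compared at the parametric rate (Doronin and Maiboroda, 2015). If the misclassification rates are unknown, Chen, Hu, and Lewbel (2009) give conditions for identifying the regression function. They take the error to be independent of the true group, which is the hypothesis that we wish to test. Song and Yuan (2026) test homoscedasticity under additive measurement error whose law is known or estimated from replicates. Kotekal and Kundu (2023) obtain minimax rates for heteroscedasticity testing with observed covariates. To our knowledge, neither a valid scale test nor a limit of detection is available when both the misclassification rates and the error distribution are unknown.

In this paper we provide both. Let $b$ be the size of the mean effect, $\alpha$ the level, and $N=n/\log(1/\alpha)$. A single test, which is not told the error distribution, attains the following rates. Precise conditions and lower bounds are in Section 3.

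| Error distribution | Variance effect needed for detection |
|---|---|
| Normal, given separated means | $N^{-1/2}+\min\{\eta b^2,\ N^{-1/2}b^{-k}\}$ |
| Normal, least favourable means | $N^{-1/2}+\eta^{k/(k+2)}N^{-1/(k+2)}$ |
| Any fixed non-normal law, small $b$ | $N^{-1/2}$ |
| Least favourable law of bounded kurtosis | $N^{-1/2}+\eta b^2$ |

Several ingredients are borrowed. Our first-stage weights are those used for mixtures with varying concentrations (Doronin and Maiboroda, 2015). Removing an unknown common convolution factor by cross-multiplication comes from blind channel identification (Xu et al., 1995). Moment matching is a standard route to lower bounds for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The special role of normality in errors-in-variables problems goes back to Reiersøl (1950).

## 2. Methodology

### 2.1 Notation and Statistical Model

Consider
$$y_i=\mu_{G_i}+\sigma_{G_i}\varepsilon_i,\qquad i=1,\dots,n,$$
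where the group $G_i\in\{1,\dots,k\}$ is unobserved, $k\ge2$, and $\varepsilon_i\sim F$ is independent of $G_i$. Let $\varphi$ be the characteristic function of $F$. The sample consists of independent families of size at most $q$, with arbitrary dependence inside each family.

The true probabilities $\pi_{ij}=P(G_i=j)$ are unknown. We are given fixed probability vectors $p_i$, which may be hard calls, and we assume
$$\sum_j|\pi_{ij}-p_{ij}|\le\eta\ \text{ for all } i,\qquad \Gamma=\frac1n\sum_ip_ip_i^T\succeq\gamma I,\tag{1}$$
where $\eta\in[0,1]$ and $\gamma>0$ are known. The null hypothesis is
$$H_0:\sigma_1=\dots=\sigma_k.$$
A test is *valid* if it rejects with probability at most $\alpha$ under $H_0$, for all means, all $F$, all $\pi$ satisfying (1), and all within-family dependence.

### 2.2 Levene-Type Tests in the Presence of Mean Effects

The $gS$ test is not valid in this sense, even asymptotically with $\eta=0$. Take $k=2$, independent standard normal errors, $\sigma_1=\sigma_2=1$, and means $0$ and $b\ne0$. Let half of the $p_i$ equal $(1,0)$ and the rest equal $(1/2,1/2)$.

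Both regressions in $gS$ are then saturated, so it is the median-based Levene test between the two halves. Their mean absolute deviations converge to $E|\varepsilon|$ and $E|\varepsilon+b/2|>E|\varepsilon|$. The type 1 error therefore tends to one. The null simulations of Soave and Sun (2016) have equal means and are not affected.

### 2.3 The Misclassification-Robust Scale ($mS$) Test

We keep a two-stage regression structure but work with characteristic functions. Put
$$f_j(t)=e^{\mathrm i\mu_jt}\varphi(\sigma_jt),\qquad \mathbf e_\nu(t)=(e^{\mathrm i\nu_1t},\dots,e^{\mathrm i\nu_kt})^T .$$
For scalar or vector functions, let $\|z\|_\tau^2=(2\tau)^{-1}\int_{-\tau}^\tau|z(t)|^2dt$, and write $\|z\|$ when $\tau=1$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

*Stage 1.* For each $|t|\le1$, regress $e^{\mathrm ity_i}$ on $p_i$ by least squares:
$$\hat f(t)=\frac1n\sum_ia_ie^{\mathrm ity_i},\qquad a_i=\Gamma^{-1}p_i .$$
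Then $E\hat f=M_\pi f$, where $M_\pi=n^{-1}\sum_ia_i\pi_i^T$. Under $H_0$, $f$ is a scalar function times $\mathbf e_\mu$.

*Stage 2.* With $\theta=\eta/\sqrt\gamma$, define
$$T(z)=\inf\big\{\|z-\psi M\mathbf e_\nu\|:\ M\in\mathbb R^{k\times k},\ M\mathbf 1=\mathbf 1,\ \|M-I\|_\infty\le\theta,\ \nu\in\mathbb R^k,\ \psi\in L^2[-1,1]\big\}.$$
Reject $H_0$ when
$$T(\hat f)>c_\alpha=\sqrt V\,\big\{1+\sqrt{2\log(1/\alpha)}\big\},\qquad V=\frac1{n^2}\sum_{\text{families }\mathcal C}\Big(\sum_{i\in\mathcal C}|a_i|\Big)^2 .$$
The minimization over $\psi$ is a pointwise projection, so only a finite-dimensional search remains.

**Theorem 1.** *The $mS$ test is valid for every $n$, $\alpha$ and $\eta$.*

## 3. Detection Boundaries

Take $\alpha\le0.05$. The statistic is translation invariant and a common scale can be absorbed into $F$, so we describe alternatives with $\mu_1=0$ and $\sigma_1=1$. Put
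$$b=\max_j|\mu_j|,\qquad \delta_j=\sigma_j^2-1,\qquad |\delta|=\max_j|\delta_j|,$$
and assume $|\delta|\le1/2$ throughout. The means are *$\zeta$-separated* if $|\mu_j-\mu_l|\ge\zeta b$ for all $j\ne l$, where $0<\zeta\le1$. This allows $b=0$ and is no restriction when $k=2$. The null hypothesis is never restricted.

An alternative is *detected* if the $mS$ test has power at least $1-\alpha$ for every $\pi$ satisfying (1) and every within-family dependence. It is *undetectable* if, for some such $\pi$ and independent observations, every valid test has power at most $1/3$. Unless stated otherwise, the positive constants $c,C,\eta_0$ depend only on $k,q,\gamma$ and $\zeta$.

### 3.1 Normal Errors

**Theorem 2.** *Let $F=N(0,1)$, let the means be $\zeta$-separated with $b\le1$, and put*
$$\rho=N^{-1/2}+\min\{\eta b^2,\ N^{-1/2}b^{-k}\}.$$

*(a) If $\eta\le\eta_0$ and $|\delta|\ge C\rho$, the alternative is detected.*

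*(b) If $|\delta|\le c\rho$, it is undetectable.*

Both parts hold for every direction of $\delta$ and every design satisfying (1). Misclassification with a suitable error law can reproduce the between-group differences in the first $k+1$ cumulants, but not in the first $k+2$. The remaining discrepancy has size $|\delta|b^k$.

**Theorem 3.** *Let $F=N(0,1)$ and $\eta\le\eta_0$, and put*
$$\rho^*=N^{-1/2}+\eta^{k/(k+2)}N^{-1/(k+2)}.$$
*Consider all means with $b\le1$ if $k\le3$, and all $\zeta$-separated means with $b\le1$ if $k\ge4$. Every alternative with $|\delta|\ge C\rho^*$ is detected. Every ray of $\zeta$-separated means contains a point with $b\le 1$ at which all alternatives with $|\delta|\le c\rho^*$ are undetectable.*

### 3.2 Non-Normal Errors

Call $F$ *exceptional* if $t\varphi'(t)/\varphi(t)=A(t)/B(t)$ near zero. Here $B$ is a finite linear combination of functions $e^{\mathrm i\lambda t}$ with real $\lambda$ and $B(0)=1$, and $A$ is such a combination with polynomial coefficients.

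**Theorem 4.** *Let $F$ be non-degenerate and non-normal with a finite mean, and let $\theta\le\theta_1<1$. There are $b_0,\delta_0,C>0$, depending on $F,k,q,\gamma,\theta_1$, such that every alternative with*
$$b\le b_0,\qquad CN^{-1/2}\le|\delta|\le\delta_0$$
*is detected. If $F$ is not exceptional, $b_0$ may be any prescribed number, on which $\delta_0$ and $C$ then also depend.*

No separation of the means is needed here. The rate cannot be improved when the Kullback–Leibler divergence of the law of $\sigma\varepsilon$ from $F$ is $O\{(\sigma-1)^2\}$, by the first step of Appendix E.

Together, Theorems 2(b) and 4 give a characterization. For fixed $0<\eta<\sqrt\gamma$, **the normal is the only non-degenerate error law with a finite mean for which the parametric rate fails in every neighbourhood of equal means.**

Student's $t$ laws with a finite mean are not exceptional, because an exceptional $\varphi$ is analytic at zero. Neither are gamma laws. For these, up to location and scale, $t\varphi'/\varphi$ is a nonzero multiple of $t/(1-\mathrm it)$. Comparing coefficients of exponentials would force $1-\mathrm it$ to divide $t$. Theorem 4 thus covers the $t_4$ and $\chi^2_4$ errors used by Soave and Sun (2016), for mean effects of any bounded size.

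### 3.3 Uniformity over Error Distributions

Let $\mathcal F$ contain the laws with mean zero, variance one and fourth moment at most four.

**Theorem 5.** *Let the means be arbitrary with $b\le1$.*

*(a) If $\eta\le\eta_0$, every alternative with $F\in\mathcal F$ and $|\delta|\ge C(N^{-1/2}+\eta b^2)$ is detected.*

*(b) If $0<v\le\eta b^2/2$, there is an alternative with these means, $\pi=p$, $|\delta|=v$ and $F\in\mathcal F$ whose independent observations have exactly a null distribution, for every $n$. This $F$ is within $Cb$ of $N(0,1)$ in Kolmogorov distance.*

Normal alternatives with $|\delta|\le cN^{-1/2}$ are undetectable for any means (Appendix E). Hence $N^{-1/2}+\eta b^2$ is the sharp boundary over $\mathcal F$.

The laws in (b) are Bernoulli convolutions (see Peres, Schlag, and Solomyak, 2000). Self-similarity of this general kind is necessary for exact confounding. If $\theta<1$ and an alternative has the same marginals as a null model, then $f=\psi g$ with $g=M\mathbf e_\nu$ for some $M$ and $\nu$. This gives the two-scale equations $e^{\mathrm i\mu_jt}\varphi(\sigma_jt)g_1(t)=\varphi(t)g_j(t)$.

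## 4. Applications

The following are consequences of the theorems. We report no data analysis or simulation.

### 4.1 Imputed Genotypes

For three genotypes, Theorem 3 covers additive, dominant and recessive mean effects alike. Guaranteed detection of a variance effect $|\delta|$ in a normal trait requires
$$N\asymp\max\{|\delta|^{-2},\ \eta^3|\delta|^{-5}\}.$$
When the second term dominates, halving the effect multiplies the required sample size by 32 rather than 4. Theorem 5(a) shows that miscalibration does not affect the rate when $\eta b^2\lesssim N^{-1/2}$.

### 4.2 Markers in Linkage Disequilibrium

Let $p_i$ indicate the genotype at a marker, and let $G_i$ be the genotype at an unobserved causal variant. Then $\gamma$ is the smallest sample genotype frequency at the marker, and $\eta/2$ bounds the conditional probability that the two genotypes differ. Under this model, a pure mean effect at the causal variant leads to rejection by $mS$ with probability at most $\alpha$, however large that effect is. Theorem 5(b) shows that no method can rule out all phantom explanations for variance effects below $\eta b^2/2$ without further information on $F$.

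## 5. Discussion

Group uncertainty affects joint and pure scale tests very differently. Under the joint location-scale null, all observations have the same distribution and miscalibration is harmless. Under the scale null alone, it can change the attainable power of $n$. Normal errors are the hardest fixed case for small effects, because rescaling a normal variable changes only its second cumulant.

The power guarantees in Theorems 2, 3 and 5 require small $\eta$. For $k\ge4$, we have not determined the normal boundary when some means nearly coincide. The constants are not optimized, the critical value is conservative, and the search in Stage 2 is not convex. Sharper calibration and adjustment for covariates remain to be developed.

## Appendix A: Validity and Reduction of the Power Problem

*Proof of Theorem 1.* Since $n^{-1}\sum a_ip_i^T=I$ and $p_i^T\mathbf 1=\pi_i^T\mathbf 1=1$, we have $M_\pi\mathbf 1=\mathbf 1$. Since $n^{-1}\sum a_ia_i^T=\Gamma^{-1}$, the Cauchy–Schwarz inequality gives
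$$\|M_\pi-I\|_\infty\le\eta\max_jn^{-1}\sum_i|a_{ij}|\le\theta .$$
Thus $T(E\hat f)=0$ under $H_0$.

Under any hypothesis, independence of families gives $E\|\hat f-E\hat f\|^2\le V$. Changing one family $\mathcal C$ changes $\|\hat f-E\hat f\|$ by at most $2n^{-1}\sum_{i\in\mathcal C}|a_i|$. The bounded differences inequality (McDiarmid, 1989) gives $P(\|\hat f-E\hat f\|>\sqrt V+x)\le e^{-x^2/(2V)}$, so
$$P(\|\hat f-E\hat f\|>c_\alpha)\le\alpha.\tag{2}$$
Since $T$ is 1-Lipschitz, the result follows. ∎

**Lemma 1.** *Let $\theta<1$. If an alternative is not detected, there are $M,\nu,\psi$ with $\nu_1=0$, $M\mathbf 1=\mathbf 1$,*
$$\|M-I\|_\infty\le\frac{2\theta}{1-\theta},\qquad \|M\|_\infty,\ \|M^{-1}\|_\infty\le\frac{1+\theta}{1-\theta},$$
*such that $g=M\mathbf e_\nu$ satisfies $\Delta:=\|f-\psi g\|\le C(1-\theta)^{-1}N^{-1/2}$.*

*Proof.* By (2), the power is at least $1-\alpha$ if $T(M_\pi f)>2c_\alpha$. Hence, for some $\pi$, there is a fit $\psi M'\mathbf e_\nu$ within $3c_\alpha$ of $M_\pi f$. Take $M=M_\pi^{-1}M'$ and absorb $e^{\mathrm i\nu_1t}$ into $\psi$. The matrix bounds follow from the Neumann series. Finally, $V\le q\operatorname{tr}(\Gamma^{-1})/n\le qk/(\gamma n)$, so $c_\alpha\le CN^{-1/2}$. ∎

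All the power guarantees therefore reduce to bounding $|\delta|$ in terms of $\Delta$. We may assume that $\Delta$ is below any fixed constant, since otherwise $|\delta|\le C\Delta$.

**Lemma 2.** *Let $L\ge1$ bound $E|\varepsilon|$, $b$, $\|M\|_\infty$ and $\|M^{-1}\|_\infty$, and put $\tau_0=1/(240L^3)$. If $\Delta$ is sufficiently small in terms of $k$ and $L$, then $\max_l|\nu_l|\le24L^2$. Moreover, all $f_j$ and $g_j$ are within $1/10$ of $1$ on $[-\tau_0,\tau_0]$, and*
$$\|f_j/f_1-g_j/g_1\|_\tau\le C_\tau\Delta\qquad(0<\tau\le\tau_0).$$

*Proof.* We have $|f_j(t)-1|\le3L|t|$. Put $z=M^{-1}f$. The rows of $M^{-1}$ sum to one, so $|z_l(t)-1|\le3L^2|t|$.

From $\|z-\psi\mathbf e_\nu\|\le C\Delta$ we obtain $\|z_l-e^{\mathrm i\nu_lt}z_1\|\le C\Delta$. With $t_0=1/(12L^2)$, it follows that
$$\|1-e^{\mathrm i\nu_lt}\|_{t_0}\le\tfrac12+C\Delta<1 .$$
The square of the left side is $2-2\sin(\nu_lt_0)/(\nu_lt_0)$, which is at least one if $|\nu_l|t_0\ge2$. Thus $|\nu_l|\le24L^2$ and $|g_j(t)-1|\le24L^3|t|$.

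The last assertion follows from
$$f_jg_1-f_1g_j=(f_j-\psi g_j)g_1-(f_1-\psi g_1)g_j.\qquad∎$$

## Appendix B: Power for Normal Errors and over $\mathcal F$

Here $F\in\mathcal F$, $b\le1$ and $\eta$ is small, so Lemma 2 applies with $L=2$. Write $m_{jl}=M_{jl}$ for $l\ne j$, and $|m|=\max_j\sum_{l\neq j}|m_{jl}|\le C\eta$. Let $R=\max_{j,l}|\nu_j-\nu_l|$ and $x=\nu/R$, with $x=0$ if $R=0$. Define
$$\Lambda_j(z)=\log\Big\{1+\sum_{l\ne j}m_{jl}\big(e^{(x_l-x_j)z}-1\big)\Big\},\tag{3}$$
so that $g_j(t)=\exp\{\mathrm i\nu_jt+\Lambda_j(\mathrm iRt)\}$.

On the disc $|z|\le2$, $\Lambda_j$ is analytic and $O(|m|)$, and it differs from the sum in (3) by $O(|m|^2)$. Its Taylor coefficients are real. Since $R\tau_0\le1$, for $|t|\le\tau_0$ we have
$$|\Lambda_j(\mathrm iRt)|\le C|m|R|t|,\qquad|\operatorname{Re}\Lambda_j(\mathrm iRt)|\le C|m|R^2t^2.\tag{4}$$
Let $K=\log\varphi$ near zero. Taking logarithms in Lemma 2 gives, for every $\tau\le\tau_0$,
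$$\big\|\mathrm i(\nu_j-\mu_j)t+(\Lambda_j-\Lambda_1)(\mathrm iRt)-\{K(\sigma_jt)-K(t)\}\big\|_\tau\le C_\tau\Delta.\tag{5}$$

*Proof of Theorem 5(a).* Uniformly over $\mathcal F$, $K'(t)=-t+O(t^2)$. Hence
$$K(\sigma_jt)-K(t)=-\delta_jt^2/2+O(|\delta_j||t|^3).$$
Fix $\tau$ so small that the remainder is at most $|\delta_j|t^2/4$. Equations (4) and (5), and then their real parts, give
$$\max_j|\nu_j-\mu_j|\le C(|\delta|+\Delta+|m|R),\qquad|\delta|\le C(\Delta+|m|R^2).\tag{6}$$
We also have $R\le2b+2\max_j|\nu_j-\mu_j|$. For small $\eta$, the first inequality in (6) therefore gives $R\le C(b+|\delta|+\Delta)$. Substituting in the second and absorbing the term $C|m||\delta|^2$ yields
$$|\delta|\le C(\Delta+|m|b^2).\tag{7}$$
Now apply Lemma 1. ∎

The next lemma determines the exponent in both the upper and the lower bound.

**Lemma 3.** *Let $x_1,\dots,x_k$ be distinct reals and $d\ge0$ an integer. Suppose that, for each $r=1,\dots,k$, the sum $\sum_{l\ne j}m_{jl}(x_l-x_j)^{d+r}$ does not depend on $j$. Then $m=0$.*

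*Proof.* Call the common values $\beta_r$, and let $P(y)=\prod_l(y-x_l)$. Taylor's formula gives
$$0=P(x_l)-P(x_j)=\sum_{r=1}^k\frac{P^{(r)}(x_j)}{r!}(x_l-x_j)^r .$$
Multiply by $m_{jl}(x_l-x_j)^d$ and sum over $l\neq j$. This shows that $\sum_{r=1}^k\beta_rP^{(r)}/r!$ vanishes at all $k$ points $x_j$. Its degree is at most $k-1$, so it is identically zero.

The polynomials $P^{(r)}$ have distinct degrees, so every $\beta_r$ is zero. For each $j$, the remaining equations form a Vandermonde system with distinct nonzero nodes $x_l-x_j$. Hence $m_{jl}=0$. ∎

For $h$ analytic on $|z|\le2$, let $\|h\|_*$ be its uniform distance on that disc from the polynomials of degree at most $k+2$.

**Lemma 4.** *Suppose that $0<R\tau\le1$ and that $h(\mathrm iRt)$ is within $\Delta'$ of a quadratic in $\|\cdot\|_\tau$. Then, with $C$ depending only on $k$,*
$$|h^{(r)}(0)|\le C\{\Delta'(R\tau)^{-(k+2)}+R\tau\|h\|_*\},\qquad3\le r\le k+2 .$$

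*Proof.* By Cauchy's estimates, the Taylor remainder after degree $k+2$ is at most $C\|h\|_*(R\tau)^{k+3}$ on $|z|\le R\tau$. Rescale the interval to $[-1,1]$, and use equivalence of norms on polynomials of degree at most $k+2$ modulo quadratics. This gives
$$|h^{(r)}(0)|(R\tau)^r\le C\{\Delta'+\|h\|_*(R\tau)^{k+3}\},$$
and the claim follows. ∎

**Lemma 5.** *Let $F=N(0,1)$, and suppose that the $x_j$ are at least $\zeta'>0$ apart. For $\eta$ sufficiently small, $|m|R^{k+2}\le C\Delta$. The constants may depend on $\zeta'$.*

*Proof.* For normal errors, $K(\sigma_jt)-K(t)=-\delta_jt^2/2$ exactly. By (5), each $(\Lambda_j-\Lambda_l)(\mathrm iRt)$ is within $C_\tau\Delta$ of a quadratic. Also
$$\Lambda_j^{(r)}(0)=\sum_{l\neq j}m_{jl}(x_l-x_j)^r+O(|m|^2).$$
Apply Lemma 3 with $d=2$, using compactness of the set of possible $x$, and then Lemma 4. We obtain
$$c|m|-C|m|^2\le\max_{j,\ 3\le r\le k+2}|(\Lambda_j-\Lambda_1)^{(r)}(0)|\le C_\tau\Delta R^{-(k+2)}+C\tau|m| ,$$
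where $c$ and $C$ do not depend on $\tau$. Choose $\tau$ and $\eta$ small to absorb the terms $C\tau|m|$ and $C|m|^2$. ∎

*Proof of Theorem 2(a).* By (7), $|\delta|\le C(\Delta+\eta b^2)$. It suffices to show that also $|\delta|\le C\Delta b^{-k}$ when $b>0$.

Fix a small $c_1>0$. If $\Delta\ge c_1b^2$, then (7) gives $|\delta|\le C\Delta$.

Otherwise, (6) and (7) give $R\le Cb$ and
$$\max_j|\nu_j-\mu_j|\le C(c_1+\eta)b\le\zeta b/4 .$$
Hence $\zeta b/2\le R\le4b$, and the $x_j$ are at least $\zeta/8$ apart. Lemma 5 gives $|m|b^{k+2}\le C\Delta$, and (7) gives $|\delta|\le C\Delta b^{-k}$. Lemma 1 completes the proof. ∎

## Appendix C: Least Favourable Means

*Proof of Theorem 3.* The weighted geometric mean bounds the minimum:
$$\min\{\eta b^2,\ N^{-1/2}b^{-k}\}\le\eta^{k/(k+2)}N^{-1/(k+2)}.$$
Equality holds at $b^{k+2}=N^{-1/2}/\eta$, which is admissible if $\eta\ge N^{-1/2}$. If $\eta<N^{-1/2}$, then $\rho^*\le2N^{-1/2}$. Theorem 2 therefore proves everything except detection for $k=3$ with arbitrary means. For that case we show
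$$|\delta|\le C(\Delta+\eta^{3/5}\Delta^{2/5}).\tag{8}$$

By (6) we may assume $R>0$. Relabel, translate and reflect $x$ so that $x=(0,s,1)$ with $0\le s\le1/2$. Let $\lambda>0$ be a small constant, chosen below.

If $s\ge\lambda$, Lemma 5 applies. Then (8) follows from (6), because $|m|R^2=|m|^{3/5}(|m|R^5)^{2/5}$.

Suppose now that $s<\lambda$, and take $\tau,|m|\le\lambda$. Put
$$a=|m_{12}|+|m_{21}|,\qquad w=|m_{13}|+|m_{23}|+|m_{31}+m_{32}|+s|m_{32}|,\qquad\tilde\Delta=\Delta/R^5 .$$
In the estimates below, only the constants multiplying $\tilde\Delta$ depend on $\tau$.

*First comparison.* On $|z|\le2$, modulo quadratics and up to errors $O\{\lambda(as^3+w)\}$, expansion of (3) gives
$$\begin{aligned}\Lambda_1&=m_{12}s^3z^3/6+m_{13}e^z,\\ \Lambda_2&=-m_{21}s^3z^3/6+m_{23}e^z,\\ \Lambda_3&=(m_{31}+m_{32})e^{-z}+sm_{32}ze^{-z}.\end{aligned}$$
Apply Lemma 4 to the pairwise differences, for derivatives of orders 3, 4 and 5. It shows that the three vectors
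$$\begin{gathered}m_{12}s^3(1,0,0)+m_{13}(1,1,1),\qquad-m_{21}s^3(1,0,0)+m_{23}(1,1,1),\\(m_{31}+m_{32})(-1,1,-1)+sm_{32}(3,-4,5)\end{gathered}$$
agree up to $O\{\tilde\Delta+\lambda(as^3+w)\}$.

The vectors $(1,1,1)$, $(-1,1,-1)$ and $(3,-4,5)$ are linearly independent, and the last two are orthogonal to $(1,2,1)$. For small $\lambda$, it follows that $w\le C(\tilde\Delta+as^3)$ and that
$$(m_{12}+m_{21})s^3,\quad m_{23}-m_{13},\quad4m_{13}+m_{12}s^3\quad\text{are all }O(\tilde\Delta+\lambda as^3).\tag{9}$$

*Second comparison.* Put $d=m_{23}-m_{13}$. For $j=1,2$, write
$$\Lambda_j=\log(1+U_j)+\log\{1+V_j/(1+U_j)\},$$
where
$$\begin{aligned}U_1&=m_{12}(e^{sz}-1),&V_1&=m_{13}(e^z-1),\\U_2&=m_{21}(e^{-sz}-1),&V_2&=m_{23}(e^{(1-s)z}-1).\end{aligned}$$
The difference of the two second logarithms is $V_2-V_1+O\{\lambda(|d|+sw)\}$. Thus, modulo cubics,
$$\Lambda_2-\Lambda_1=(m_{21}-m_{12})s^4z^4/24+d\,e^z-sm_{23}ze^z+O\{\lambda(|d|+sw+as^4)\}.$$
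Lemma 4 for orders 4 and 5, together with $sw\le C(\tilde\Delta+as^4)$, shows that
$$d-4sm_{23}+(m_{21}-m_{12})s^4\qquad\text{and}\qquad d-5sm_{23}$$
are both $O\{\tilde\Delta+\lambda(|d|+as^4)\}$.

The second of these gives $|d|\le C(\tilde\Delta+as^4)$. Subtracting the two then gives
$$sm_{23}+(m_{21}-m_{12})s^4=O(\tilde\Delta+\lambda as^4).$$
By (9), the left side equals $-\tfrac94m_{12}s^4$ up to an error of the same order. Using (9) once more and taking $\lambda$ small, we conclude that $as^4\le C\tilde\Delta$.

*Conclusion.* On the disc, each $\Lambda_j$ differs from its linear term by $O(as^2+w)$. The real part of (5) therefore gives
$$|\delta|\le C\{\Delta+R^2(as^2+w)\}.$$
Here $w\le C\{\min(\eta,\tilde\Delta)+as^3\}$. Finally,
$$R^2\min(\eta,\tilde\Delta)\le\eta^{3/5}\Delta^{2/5},\qquad R^2as^2=a^{3/5}(as^5R^5)^{2/5}\le C\eta^{3/5}\Delta^{2/5}.$$
This proves (8), and Lemma 1 finishes the argument. ∎

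## Appendix D: Power for Non-Normal Errors

We use two classical facts (Lukacs, 1970, Chapter 7). First, a characteristic function that agrees near zero with an entire function agrees with it on the whole line. Second, if the exponential of a polynomial is a characteristic function, the polynomial has degree at most two (Marcinkiewicz's theorem).

*Proof of Theorem 4.* Suppose that an assertion fails. Lemma 1 then supplies a sequence of alternatives and fits with $0<|\delta|\to0$, $\Delta/|\delta|\to0$ and bounded $\mu$. If the first assertion fails, we may also take $\mu\to0$.

By Lemma 2, after passing to a subsequence, $\mu,\nu,M$ converge to $\mu^*,\nu^*,M^*$ with $M^*$ invertible, and $\delta/|\delta|\to v$. Put $g^*=M^*\mathbf e_{\nu^*}$, and choose $j$ with $|v_j|=1$. In $\|\cdot\|_{\tau_0}$,
$$X_j(t):=e^{-\mathrm i\mu_jt}g_j(t)-g_1(t)=g_1(t)\Big\{\frac{\varphi(\sigma_jt)}{\varphi(t)}-1\Big\}+O(\Delta).$$
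Since $\varphi$ is continuously differentiable,
$$\frac{X_j}{|\delta|}\longrightarrow\frac{v_j}2\,g_1^*(t)\,\frac{t\varphi'(t)}{\varphi(t)}.\tag{10}$$

Each $X_j$ solves the differential equation of order $2k$ with constant coefficients whose characteristic roots are $\mathrm i(\nu_l-\mu_j)$ and $\mathrm i\nu_l$, $l=1,\dots,k$. Its fundamental solutions, normalized by their initial derivatives, converge uniformly to those of the limiting equation. The latter have a nonsingular Gram matrix on $[-\tau_0,\tau_0]$.

Thus the coordinates of $X_j/|\delta|$ in these bases are bounded, and the limit in (10) solves the limiting equation. It is therefore a combination of functions $e^{\mathrm i\lambda t}$ with polynomial coefficients. Hence $F$ is exceptional, with $B=g_1^*$. This proves the second assertion.

If $\mu^*=0$, Lemma 2 gives $g_l^*=g_1^*$ for all $l$. Then $\mathbf e_{\nu^*}=(M^*)^{-1}g^*=g_1^*\mathbf 1$, so $\nu^*=0$ and $g_1^*=1$. The limiting equation is $X^{(2k)}=0$.

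By (10), $t\varphi'/\varphi$ is a polynomial near zero, and hence so is $\log\varphi$. The two classical facts make $F$ normal or degenerate, which is a contradiction. ∎

## Appendix E: Lower Bounds

*Proof of Theorem 2(b).* Let a valid test have power $\Pi$ at $P_1$, and let $P_0$ be a null law. The data processing inequality gives
$$\Pi\log(1/\alpha)-\log2\le\mathrm{KL}(P_1\|P_0).$$
Since $\alpha\le0.05$, we have $\Pi\le1/3$ whenever $\mathrm{KL}(P_1\|P_0)\le0.1\log(1/\alpha)$.

*Step 1: the parametric term.* Suppose that $|\delta|\le2cN^{-1/2}$. Obtain $P_0$ by replacing every $\sigma_j$ with one. Convexity of the divergence gives $\mathrm{KL}\le n|\delta|^2\le4c^2\log(1/\alpha)$, which suffices for small $c$.

It remains to treat
$$0<|\delta|\le2c\min\{\eta b^2,\ N^{-1/2}b^{-k}\}.$$
Put $u=\mu/b$, $\tilde\delta=\delta/b^2$ and $\omega=|\tilde\delta|\le2c\eta$.

*Step 2: matching cumulants.* Regard $m$ and $x$ in (3) as unknowns, with $x_1=0$. We solve
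$$x_jz+\Lambda_j(z)-\Lambda_1(z)=u_jz+\tilde\delta_jz^2/2+O(z^{k+2}),\qquad j=2,\dots,k.\tag{11}$$
These are $k^2-1$ real equations in $k^2-1$ unknowns. When $\tilde\delta=0$, they are solved by $(m,x)=(0,u)$.

The Jacobian at that point is block triangular. The equations of orders $2,\dots,k+1$ have zero derivative in $x$, and their derivative in $m$ is invertible by Lemma 3 with $d=1$. The equations of order one have the identity as their derivative in $x$.

The inverse function theorem applies uniformly over the compact set of $\zeta$-separated $u$. For small $c$, it gives a solution with $|m|+|x-u|\le C\omega$. Let $M$ have off-diagonal entries $m_{jl}$ and unit row sums.

*Step 3: a signed error density.* Let $S(z)=\sum_{r=0}^{k+1}s_rz^r$ be the Taylor polynomial of $e^{-\Lambda_1(z)}$. Then $s_0=1$, and the other coefficients are real and $O(\omega)$. Write $\mathcal N(y;\mu,v)$ for the normal density and $\mathcal N(y)$ for the standard one. For $0\le\beta\le1$, define
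$$h_\beta(y)=\sum_{r=0}^{k+1}s_r(-\beta)^r\mathcal N^{(r)}(y),$$
$$D_j(\beta,y)=\sum_lM_{jl}h_\beta(y-\beta x_l)-\mathcal N(y;\beta u_j,1+\beta^2\tilde\delta_j).$$
The Fourier transform of $D_j$ is
$$e^{-t^2/2}\Big\{S(z)\sum_lM_{jl}e^{x_lz}-e^{u_jz+\tilde\delta_jz^2/2}\Big\},\qquad z=\mathrm i\beta t .$$
By (11) and the definition of $S$, the $\beta$-derivatives of $D_j$ of orders $0,\dots,k+1$ vanish at $\beta=0$.

Now view $(m,x-u,\tilde\delta,s_1,\dots,s_{k+1})$ as a free parameter of size $O(\omega)$. When it is zero, $D_j$ vanishes identically. Every mixed derivative in this parameter and $\beta$ is a finite sum of polynomials times normal densities. For small $c$, these densities have means in $[-2,2]$ and variances in $[0.9,1.1]$.

The mean value theorem therefore gives $|\partial_\beta^{k+2}D_j|\le C\omega e^{-0.4y^2}$. By Taylor's theorem,
$$|D_j(b,y)|\le C\omega b^{k+2}e^{-0.4y^2}.\tag{12}$$

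*Step 4: making the density positive.* Write $h_b=\mathcal N\cdot(1+H)$. Then $\int\mathcal NH=0$ and $|H(y)|\le C\omega b(1+|y|)^{k+1}$. Let $h^*$ be the probability density proportional to $\mathcal N\cdot\max(1+H,1/2)$. Since
$$0\le\max(1+H,1/2)-(1+H)\le2^{k+1}|H|^{k+2},$$
we have $|h^*-h_b|\le C\omega b^{k+2}e^{-0.45y^2}$ and $h^*\ge\mathcal N/C$. Thus (12) remains true with $h^*$ in place of $h_b$.

*Step 5: the two models.* For the alternative, take
$$\pi_i=(1-\eta/4)p_i+\frac{\eta}{4k}\mathbf 1 .$$
For the null, take error density $h^*$, means $bx_l$, equal scales and probabilities $\pi_i'=M^T\pi_i$. For small $c$,
$$\sum_l|\pi'_{il}-\pi_{il}|\le2|m|\le\frac{\eta}{4k}.$$
Hence $\pi_i$ and $\pi'_i$ are both probability vectors satisfying (1).

By Step 4, the two densities of $y_i$ differ by at most $C\omega b^{k+2}e^{-0.4y^2}$. The null density is at least $e^{-0.6y^2}/C$. Their chi-squared divergence is therefore at most $C\omega^2b^{2k+4}=C|\delta|^2b^{2k}$. It follows that
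$$\mathrm{KL}(P_1\|P_0)\le Cn|\delta|^2b^{2k}\le4Cc^2\log(1/\alpha),$$
which suffices for small $c$. ∎

*Proof of Theorem 5(b).* Choose $j$ with $|\mu_j|=b$. Put $\sigma_j^2=1+v$, and let all other scales equal one. Define $w$ by $b^2w/(1-w)=v$, so that $w\le\eta/2\le1/2$.

Let $\xi,\xi_1,\xi_2,\dots$ be independent, each equal to $-\mu_j$ with probability $w$ and to $\mu_jw/(1-w)$ otherwise. They have mean zero and variance $v$, and are bounded by $b$. Let $F$ be the law of
$$\varepsilon=\sum_{r\ge1}\sigma_j^{-r}\xi_r .$$
Then $E\varepsilon=0$, $E\varepsilon^2=v/(\sigma_j^2-1)=1$ and $E\varepsilon^4\le3+b^2\le4$. The sum of the third absolute moments of the summands is at most $b$. The Berry–Esseen theorem therefore gives the bound on Kolmogorov distance.

By construction,
$$\mu_j+\sigma_j\varepsilon\ \overset d=\ \varepsilon+(\mu_j+\xi).$$
Here $\mu_j+\xi$ equals $\mu_1=0$ with probability $w$, and $\mu_j/(1-w)$ otherwise.

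Consider the null model with errors $F$ and unit scales in which the mean of group $j$ is changed to $\mu_j/(1-w)$. For each $i$, move probability $wp_{ij}$ from group $j$ to group 1. This model satisfies (1), because $2w\le\eta$. Every observation has the same law under it as under the alternative. ∎
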